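# Minimax Dose-Response Estimation with a Kernel Treatment Bridge, With or Without Density Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Proxy causal learning recovers a dose-response curve under hidden confounding from two proxies of the confounder. Bozkurt et al. (2025a) estimated the curve through a treatment bridge function, using three kernel regressions, and proved a uniform convergence rate. Under their assumptions we obtain a faster rate and prove that it is minimax optimal in the total sample size. Our estimator uses the first-stage regression as an instrument and learns the bridge in one stochastic pass. The rate does not saturate with smoothness, and it depends on the effective dimension of the treatment rather than that of the bridge. For finite-dimensional treatments this dependence also disappears, with no logarithmic loss. In that case the rate is optimal for every allocation of data to the three stages, and exact knowledge of the density ratio does not improve it.

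## 1 INTRODUCTION

In observational studies, the treatment $A$ and the outcome $Y$ often share an unrecorded cause $U$. *Proxy Causal Learning* (PCL) corrects for $U$ by means of a treatment proxy $Z$ and an outcome proxy $W$ (Miao et al., 2018). One way to do so is to reweight the outcome by a *treatment bridge function*, whose conditional mean given $(W,A)$ is a density ratio (Cui et al., 2024; Deaner, 2023).

Bozkurt et al. (2025a) learn this bridge in a reproducing kernel Hilbert space (RKHS) without estimating the ratio. Their three stages use $n$ observations of $(Z,W,A)$, $m$ of $(W,A)$, and $t$ of $(Y,Z,A)$. Stage $i$ has a smoothness exponent $\beta_i\in(1,3]$ and an eigenvalue decay exponent $p_i\in(0,1]$. The two cases of their main theorem together bound the uniform error of the dose-response estimate by

$$
O_p\Big(t^{-\frac{\beta_3-1}{2(\beta_3+p_3)}}+m^{-\frac{\beta_2-1}{2(\beta_2+p_2)}}+n^{-\frac{\beta_1-1}{\beta_1+p_1}\cdot\frac{\beta_2-1}{2(\beta_2+1)}}\Big).\tag{1}
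$$

In the present work we replace this by

$$
\varepsilon_p(n,t)=t^{-\frac{\beta_3-1}{2(\beta_3+p)}}+n^{-\frac{\beta_2-1}{2(\beta_2+p)}}+n^{-\frac{\beta_2-1}{\beta_2+1+p_1/\beta_1}}.\tag{2}
$$

Our contributions are the following.

- Under the same assumptions, we attain (2) with $p=\min(p_1,p_2,p_3)$. The result holds for all $\beta_i>1$ and needs no second-stage sample.
- For finite-dimensional treatments, we attain (2) with $p=0$.
- For $\beta_i\in(1,3]$, we prove a matching lower bound for each of the three terms.
- For finite-dimensional treatments, the lower bound persists when the law of $(W,A)$, and hence the density ratio, is known.

Section (2) discusses related work and Section (3) sets up the problem. Section (4) describes the estimator and Section (5) states the results. Proofs are in the supplementary material (S.M.).

## 2 RELATED WORK

The closest work is Bozkurt et al. (2025a). We adopt their model, their identification formula, and their way of removing the density ratio, which builds on Kanamori et al. (2009). Bozkurt et al. (2025b) combine that estimator with the kernel outcome bridges of Mastouri et al. (2021) to obtain a uniformly consistent doubly robust method. Bozkurt et al. (2026) bound projected errors for neural bridges. Ham et al. (2026) develop inference for scalar treatments under product-rate conditions on two bridges. We make no assumption about an outcome bridge. We are not aware of earlier work that improves (1) under its own assumptions, or that gives a lower bound for the curve in this model.

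The cost of the first stage is a known difficulty in kernel instrumental variable regression. Meunier et al. (2024) prove optimal rates when the first-stage sample is large, and ask whether samples of comparable size can suffice. In the bounds of Baquet and Van Bever (2026), the first-stage error dominates under proportional splitting.

Several of our ideas have precedents. Fitting an instrument on a separate sample is the method of Angrist and Krueger (1995). The last term of (2) reflects the square-root threshold for many weak instruments (Chao and Swanson, 2005; Mikusheva and Sun, 2022); see van der Laan et al. (2025) for a nonparametric setting. One-pass kernel regression is analyzed by Ying and Pontil (2008) and Dieuleveut and Bach (2016), and Fonseca et al. (2024) use stochastic gradients for instrumental regression. Linear functionals are known to converge faster than the function itself in related problems (Breunig and Johannes, 2009; Tuo and Zou, 2024).

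## 3 PROBLEM SETTING AND IDENTIFICATION

The target is the dose-response curve $f_{\rm ATE}(a)=\mathbb E[\mathbb E[Y\mid A=a,U]]$.

**Assumption 3.1.** (i) $Y\perp Z\mid U,A$; $\;W\perp Z\mid U,A$; and $W\perp A\mid U$. (ii) For each $a$, a square integrable $\ell(U)$ vanishes almost surely if $\mathbb E[\ell(U)\mid W,A=a]=0$ or $\mathbb E[\ell(U)\mid Z,A=a]=0$.

**Assumption 3.2.** The law $P_W\otimes P_A$ has a density $r$ with respect to $P_{W,A}$, and some square integrable $\varphi_0$ satisfies $\mathbb E[\varphi_0(Z,A)\mid W,A]=r(W,A)$.

Under these assumptions, Theorem 3.4 of Bozkurt et al. (2025a) gives

$$
f_{\rm ATE}(a)=\mathbb E[Y\varphi_0(Z,a)\mid A=a].\tag{3}
$$

This is the only result of theirs that we use.

## 4 METHODS

### 4.1 Reproducing Kernel Hilbert Spaces

For $F\in\{A,W,Z\}$, let $k_F$ be a kernel with RKHS $\mathcal H_F$ and feature map $\phi_F$. Put $\phi_{WA}=\phi_W\otimes\phi_A$ and $\mathcal H_{ZA}=\mathcal H_Z\otimes\mathcal H_A$. We identify $x\otimes y$ with the operator $v\mapsto\langle y,v\rangle x$, so elements of $\mathcal H_{ZA}$ are Hilbert–Schmidt (HS) operators from $\mathcal H_A$ to $\mathcal H_Z$. Define

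$$
\mu(w,a)=\mathbb E[\phi_Z(Z)\mid W=w,A=a],\qquad \Psi(a)=\mathbb E[Y\phi_Z(Z)\mid A=a].
$$

Let $\Sigma_1,\Sigma_2,\Sigma_3$ be the uncentered covariance operators of $\phi_{WA}(W,A)$, $\mu(W,A)\otimes\phi_A(A)$, and $\phi_A(A)$, respectively.

### 4.2 Algorithm for Dose-Response Estimation

Let $W'\sim P_W$ be independent of $(Z,W,A)$. By Assumption (3.2), every bounded function $x$ satisfies

$$
\mathbb E\big[x(W',A)-\varphi_0(Z,A)\,x(W,A)\big]=0.\tag{4}
$$

We use (4) with $x=\hat\mu\otimes\phi_A$. An error in $\hat\mu$ then changes the conditioning of the equation, but $\varphi_0$ remains an exact solution.

The algorithm takes i.i.d. data $\{(z_i,w_i,a_i)\}_{i\le3n}$ and an independent i.i.d. sample $\{(\bar y_j,\bar z_j,\bar a_j)\}_{j\le t}$. Writing $3n$ for $n$ affects only constants. If the two samples share units, assigning half of the shared units to each also affects only constants.

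**Algorithm 4.1.** Fix $\lambda_1,\lambda_2,\lambda_3>0$, and set $\eta_2=1/(n\lambda_2)$ and $\eta_3=1/(t\lambda_3)$.

**First stage.** Let $\phi_i=\phi_{WA}(w_i,a_i)$, $\hat\Sigma_1=\frac1n\sum_{i\le n}\phi_i\otimes\phi_i$, and $g(x)=x^{-1}\mathbf 1[x\ge\lambda_1]$. Compute the principal component regression

$$
\hat C_1=\frac1n\sum_{i\le n}\phi_Z(z_i)\otimes g(\hat\Sigma_1)\phi_i,\qquad \hat\mu=\hat C_1\phi_{WA}.
$$

**Second stage.** Starting from $\varphi^{(0)}=0$, compute for $j=1,\dots,n$

$$
\varphi^{(j)}=\varphi^{(j-1)}+\eta_2\big[\hat\mu(w_{2n+j},a_{n+j})-\varphi^{(j-1)}(z_{n+j},a_{n+j})\,\hat\mu(w_{n+j},a_{n+j})\big]\otimes\phi_A(a_{n+j}).
$$

**Third stage.** Starting from $C^{(0)}=0$, compute for $j=1,\dots,t$

$$
C^{(j)}=C^{(j-1)}+\eta_3\big[\bar y_j\phi_Z(\bar z_j)-C^{(j-1)}\phi_A(\bar a_j)\big]\otimes\phi_A(\bar a_j).
$$

With $\hat\varphi=\varphi^{(n)}$ and $\hat C_3=C^{(t)}$, return $\hat f_{\rm ATE}(a)=\langle\hat\varphi,\hat C_3\phi_A(a)\otimes\phi_A(a)\rangle$.

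Every iterate is a finite combination of features at the data, so only kernel evaluations are needed.

## 5 CONSISTENCY AND OPTIMALITY

The next three assumptions are those of Bozkurt et al. (2025a), except that we allow $\beta_i>3$. Write $s_i=(\beta_i-1)/2$.

**Assumption 5.1.** The variables $A,W,Z$ take values in Polish spaces $\mathcal A,\mathcal W,\mathcal Z$. Each $k_F(x,\cdot)$ is continuous and $\|\phi_F\|\le\kappa$. For all integers $k\ge2$, $\mathbb E[(Y-\mathbb E[Y|A])^k\mid A]\le\frac12k!\,\sigma_Y^2R^{k-2}$.

**Assumption 5.2.** We have $\mu=C_1\phi_{WA}$, $\varphi_0\in\mathcal H_{ZA}$, and $\Psi=C_3\phi_A$. For some $\beta_1,\beta_2,\beta_3>1$,

$$
C_1=C_1'\Sigma_1^{s_1},\qquad\varphi_0=\Sigma_2^{s_2}\varphi',\qquad C_3=C_3'\Sigma_3^{s_3},
$$

where $\|C_1'\|_{\rm HS}\le B_1$, $\|\varphi'\|\le B_2$, and $\|C_3'\|_{\rm HS}\le B_3$.

**Assumption 5.3.** The $j$-th eigenvalue of $\Sigma_i$ is at most $c_ij^{-1/p_i}$, where $p_i\in(0,1]$.

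As in that paper, we take the version of (3) given by $f_{\rm ATE}(a)=\langle\varphi_0,C_3\phi_A(a)\otimes\phi_A(a)\rangle$ on all of $\mathcal A$. The following assumption is optional.

**Assumption 5.4 (Finite-dimensional treatment).** For every $\epsilon\in(0,1]$, the set $\{\phi_A(a):a\in\mathcal A\}$ contains an $\epsilon$-net of at most $c_0\epsilon^{-d_0}$ points.

It holds if $\mathcal A$ is finite. It also holds if $\mathcal A$ is a bounded subset of a Euclidean space and $\phi_A$ is Hölder continuous, as it is for Gaussian, Matérn and polynomial kernels. It does not restrict the proxies or the law of $A$.

Put $p_*=\min(p_1,p_2,p_3)$ and $q=p_1/\beta_1<1$. **Throughout, $p=p_*$ in general, and $p=0$ when Assumption (5.4) is imposed.** We choose

$$
\alpha=\max\Big\{\beta_2+p,\frac{\beta_2+1+q}2\Big\},\qquad\lambda_2=n^{-1/\alpha},\qquad\lambda_3=t^{-1/(\beta_3+p)},
$$

and define $\lambda_1$ by

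$$
\kappa B_1(6\lambda_1)^{\beta_1/2}=b:=\begin{cases}\sqrt{\lambda_2}/4,&\beta_2<2,\\ \lambda_2^{s_2}/(4\log n),&\beta_2\ge2.\end{cases}
$$

**Theorem 5.5 (Upper bound).** Let Assumptions (3.1), (3.2) and (5.1)–(5.3) hold, together with (5.4) if $p=0$. For each $\gamma\in(0,1)$ there are $C$ and $n_0$, depending only on $\gamma$ and the constants in the assumptions, such that for all $n,t\ge n_0$,

$$
\mathbb P\Big(\|\hat f_{\rm ATE}-f_{\rm ATE}\|_\infty\le C\,\varepsilon_p(n,t)\Big)\ge1-\gamma.
$$

For the lower bounds, a *family* consists of finite spaces, kernels on them, and a finite set of laws satisfying the assumptions of Theorem (5.5). We call a family *$\epsilon$-hard for $N$ observations* if every estimator $\tilde f$ based on $N$ i.i.d. copies of $(Y,Z,W,A)$ satisfies

$$
\max_P\;\mathbb P_P\big(\|\tilde f-f_{\rm ATE}\|_\infty\ge c\,\epsilon\big)\ge c,
$$

where $c>0$ does not depend on $N$.

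**Theorem 5.6 (Lower bounds).** Let $\beta_i\in(1,3]$, $p_i\in(0,1]$, and $p\in\{0,p_*\}$. Suppose that $\kappa,\sigma_Y,R,B_i,c_i$ exceed a threshold depending only on $(p_1,p_2,p_3)$. For all large $n$ and $t$:

- i. Some family is $t^{-\frac{\beta_3-1}{2(\beta_3+p)}}$-hard for $t$ observations, and its members share the law of $(Z,W,A)$.
- ii. Some family is $n^{-\frac{\beta_2-1}{2(\beta_2+p)}}$-hard for $n$ observations.
- iii. Some family with binary treatment is $\big(n^{-\frac{\beta_2-1}{2\beta_2}}+n^{-\frac{\beta_2-1}{\beta_2+1+q}}\big)$-hard for $n$ observations, and its members share both the law of $(W,A)$ and the law of $(Y,Z,A)$.

The two theorems are proved in S.M. (Sec. 7) and S.M. (Sec. 8). An independent sample from a shared law carries no information about the member of the family. This gives the following consequence.

**Corollary 5.7.** In the setting of Theorem (5.6), consider the minimax rate in probability for uniform error, in the worst case over kernels. With $N$ complete observations it is $\varepsilon_p(N,N)$. With three independent stage samples of sizes $(n,m,t)$, it is $\varepsilon_{p_*}(n,t)$ whenever $m+t=O(n)$. Under Assumption (5.4) it is $\varepsilon_0(n,t)$ for all large $n,t$ and all $0\le m\le\infty$.

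**Comparison to the earlier rate.** Our exponent of $t$ is at least the one in (1). Both of our exponents of $n$ are at least $\frac{\beta_2-1}{2(\beta_2+1)}$, so they exceed the exponent of $n$ in (1) by a factor of at least $\frac{\beta_1+p_1}{\beta_1-1}$. This factor is greater than $3/2$ for $\beta_1\le3$. The table gives the exponent of $1/N$ when $n=m=t=N$.

| all $\beta_i$ | all $p_i$ | Bound (1) | General treatment | Finite-dimensional treatment |
|---|---|---|---|---|
| $3/2$ | $1$ | $1/50$ | $1/10$ | $3/19$ |
| $2$ | $1/2$ | $1/15$ | $1/5$ | $1/4$ |
| $3$ | $1$ | $1/8$ | $1/4$ | $1/3$ |

**Role of the second-stage sample.** The middle term of (1) is the classical rate for regression in RKHS norm. The curve depends on the bridge only through the product $C_3^*\varphi_0$, which is why $p$ can replace $p_2$. For finite-dimensional treatments, the case $m=\infty$ of Corollary (5.7) shows that even the exact density ratio leaves the optimal rate unchanged.

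**Weak proxies.** The last term of (2) exceeds the middle term exactly when $\beta_2+2p<1+q$. In this regime $W$ may carry a faint signal about $U$ along an unknown direction, and the first-stage noise may be much larger than that signal.

**Saturation.** Bozkurt et al. (2025a) leave the use of smoothness beyond $\beta_i=3$ to future work. Theorem (5.5) covers this range.

## 6 CONCLUSION

We have determined the minimax uniform rate for the dose-response curve in the kernel treatment bridge model. Some questions remain. Our tuning uses the model constants. The lower bounds require $\beta_i\le3$ and are worst-case over kernels, so particular kernels and designs may allow faster rates. Without Assumption (5.4), we do not know whether the middle term of (2) can be improved when $m$ or $t$ is much larger than $n$.

# Supplementary Materials

Section (7) proves the upper bound and Section (8) proves the lower bounds. Section (9) states the published inequalities that we use.

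## 7 CONSISTENCY RESULTS

### 7.1 Preliminaries and Proof Sketch

Constants in $\lesssim$ may depend on the model constants, on $\gamma$, and on a fixed moment order $k\ge2$. We take $n$ and $t$ large. A bound holds *with high probability* (w.h.p.) if its failure probability can be made smaller than any fixed positive number by enlarging the constant and $n_0$. We use a bounded number of such events. For a random vector $X$, write $\|X\|_{L_k}=(\mathbb E\|X\|^k)^{1/k}$.

Abbreviate

$$
\lambda=\lambda_2,\quad\eta=\eta_2=\lambda^{\alpha-1},\quad D=\lambda_1^{-p_1}\asymp b^{-2q},\quad\rho=\eta\sqrt D,\quad\epsilon_2=\lambda^{s_2},\quad\epsilon_3=\lambda_3^{s_3}.
$$

Then $\epsilon_2+\epsilon_3\asymp\varepsilon_p(n,t)$. Both $nb^2$ and $n\lambda_1$ grow at least polynomially in $n$, and

$$
b\le\sqrt\lambda/4,\qquad\eta\lambda^{-p}+\rho^2\lesssim\epsilon_2^2,\qquad\eta D\lesssim n\lambda_1.\tag{5}
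$$

Indeed, $\eta\lambda^{-p}\le\epsilon_2^2$ because $\alpha\ge\beta_2+p$. If $\beta_2<2$, then $\rho^2\asymp\lambda^{2\alpha-2-q}\le\epsilon_2^2$ and $\eta D=\rho^2n\lambda\lesssim n\lambda_1$. If $\beta_2\ge2$, then $b^2\ge\eta/(4\log n)^2$ and $q<1$ give $\eta D\lesssim1$, so $\rho^2\lesssim\eta$.

We also use two elementary inequalities. For $0\le\eta x\le1$ and $\theta>0$,

$$
x^\theta(1-\eta x)^j\le\frac{C_\theta}{(\eta(j+1))^\theta},\qquad
\eta^2\sum_{j<n}x(1-\eta x)^{2j}\le\eta\min\Big(1,\frac x\lambda\Big)\le\frac{2\eta x}{x+\lambda},\tag{6}
$$

where $C_{1/2}=1$. The same holds with $(t,\eta_3,\lambda_3)$ in place of $(n,\eta,\lambda)$.

**Proof sketch.** Lemma (7.2) reduces the last two stages to their mean recursions. The mean recursion of the second stage is perturbed by the first-stage noise, which may be too large for a direct Neumann expansion. Lemma (7.3) shows that products of two noise factors are nevertheless small, and Lemma (7.4) expands in these products. We then bound only the functionals of the bridge that enter the curve.

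Let $\mathcal N_i(x)=\operatorname{Tr}\Sigma_i(\Sigma_i+x)^{-1}$.

**Lemma 7.1.** Almost surely, $r\lesssim1$ and $\mathbb E[|Y|^k\mid A]\lesssim1$. Moreover, $\mathcal N_1(x)\lesssim x^{-p_1}$ and $\mathcal N_3(x)\lesssim x^{-p_*}$.

*Proof.* Assumption (5.2) bounds $\|\varphi_0\|$, $\|C_1\|_{\rm HS}$ and $\|C_3\|_{\rm HS}$. Hence $r=\langle\varphi_0,\mu\otimes\phi_A\rangle$, $\varphi_0$ and $f_{\rm ATE}$ are bounded functions. Since $\mathbb E[\varphi_0\mid A]=\mathbb E[r\mid A]=1$,

$$
\mathbb E[Y\mid A]=f_{\rm ATE}(A)-\mathbb E\big[(Y-\mathbb E[Y|A])\varphi_0\mid A\big].
$$

The right side is bounded, so Assumption (5.1) bounds the conditional moments of $Y$.

We have $\mathcal N_i(x)\lesssim x^{-p_i}$, by an integral comparison if $p_i<1$ and by $\operatorname{Tr}\Sigma_i\lesssim1$ if $p_i=1$. It remains to show $\mathcal N_3(x)\le\mathcal N_i(cx)$ for $i=1,2$ and some $c>0$. This is a form of the majorization theorem of Nielsen and Kempe (2001), which we prove directly.

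Let $\xi=\phi_W(W)$ if $i=1$, and $\xi=\mu(W,A)$ if $i=2$. In both cases $r\lesssim\|\xi\|$, so $\mathbb E[r|A]=1$ implies $\mathbb E[\|\xi\|^2\mid A]\ge c$. Thus

$$
\Sigma':=\mathbb E[\|\xi\|^2\phi_A\otimes\phi_A]\succeq c\Sigma_3.
$$

On $L_2(P_{W,A})$, let $L$ and $L'$ be the integral operators with kernels $\langle\xi,\xi'\rangle k_A$ and $\|\xi\|\|\xi'\|k_A$. Their nonzero eigenvalues are those of $\Sigma_i$ and $\Sigma'$. Write $\xi=\|\xi\|\sum_lu_le_l$ in an orthonormal basis, with $\sum_lu_l^2=1$. Then $L=\sum_lu_lL'u_l$, where $u_l$ acts by multiplication.

Take complete eigensystems $(\nu_j,\psi_j)$ of $L$ and $(\nu_h',\psi_h')$ of $L'$. Then $\nu_j=\sum_hP_{jh}\nu_h'$, where $P_{jh}=\sum_l\langle u_l\psi_j,\psi_h'\rangle^2$ is doubly stochastic by Parseval's identity. Jensen's inequality for the concave function $\nu\mapsto\nu/(\nu+cx)$ gives

$$
\mathcal N_i(cx)\ge\operatorname{Tr}\Sigma'(\Sigma'+cx)^{-1}\ge\mathcal N_3(x).\qquad\square
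$$

**Lemma 7.2 (Stochastic recursion).** Let $\mathcal H,\mathcal K$ be separable Hilbert spaces. Let $(x_j,x_j',\psi_j,o_j)_{j\le N}$ be i.i.d. in $\mathcal H^3\times\mathcal K$, with

$$
\|x\|\le L,\qquad\|\psi\|\le K,\qquad\operatorname{Law}(x')\le K\operatorname{Law}(x),\qquad\mathbb E[\|o\|^k\mid x']\le K^k.
$$

Suppose that $\Theta_*:\mathcal H\to\mathcal K$ satisfies $\mathbb E[o\otimes x']=\mathbb E[\Theta_*\psi\otimes x]$. For a step size $\eta>0$, define $\Theta_0=0$ and

$$
\Theta_j=\Theta_{j-1}+\eta\,(o_j\otimes x_j'-\Theta_{j-1}\psi_j\otimes x_j),
$$

$$
G_j=(I-\eta\,\mathbb E[x\otimes\psi])^j,\qquad\Gamma=\eta^2\sum_{j<N}G_j\,\mathbb E[x\otimes x]\,G_j^*.
$$

Assume that $\|\Gamma\|\le\sigma^2$, and that $\|\Theta_*G_j^*\|\le K$ and $\eta L\|G_j\|\le\sigma$ for $0\le j\le N$. There are $c,C>0$ depending only on $(K,k)$ such that, if $\sigma\le c$, then $\Theta_N-\Theta_*=-\Theta_*G_N^*+\Xi$, where for all $v\in\mathcal H$

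$$
\mathbb E\|\Xi v\|^2\le C\langle v,\Gamma v\rangle,\qquad\|\Xi v\|_{L_k}\le C\sigma\|v\|.
$$

*Proof.* Let $\zeta_i$ be $o_i\otimes x_i'-\Theta_{i-1}\psi_i\otimes x_i$ minus its conditional mean given the past. That mean equals $(\Theta_*-\Theta_{i-1})\mathbb E[\psi\otimes x]$. Therefore

$$
\Theta_j-\Theta_*=-\Theta_*G_j^*+\Xi_j,\qquad\Xi_j=\eta\sum_{i\le j}\zeta_iG_{j-i}^*.
$$

Put $M=1+\max_{j\le N}\sup_{\|v\|\le1}\|\Theta_jv\|_{L_k}$, which is finite by induction. For deterministic $h\in\mathcal H$ and $l\in\{2,k\}$,

$$
\mathbb E_{i-1}\|\zeta_ih\|^l\lesssim\int\big(1+\|\Theta_{i-1}\psi\|^l\big)\,|\langle x,h\rangle|^l\,dP(x,\psi).
$$

Apply Minkowski's integral inequality for $l=2$, and take expectations for $l=k$. This gives

$$
\big\|\mathbb E_{i-1}\|\zeta_ih\|^2\big\|_{L_{k/2}}\lesssim M^2\,\mathbb E\langle x,h\rangle^2,\qquad
\mathbb E\|\zeta_ih\|^k\lesssim M^k(L\|h\|)^{k-2}\,\mathbb E\langle x,h\rangle^2.\tag{7}
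$$

Take $h=\eta G_{j-i}^*v$ and sum over $i$. Proposition (9.2) yields $\|\Xi_jv\|_{L_k}\le CM\sigma\|v\|$. Hence $M\le1+2K+CM\sigma$, so $M\lesssim1$ for small $\sigma$. This proves the $L_k$ bound. The second-moment bound follows from the first inequality in (7) and orthogonality of martingale differences. $\square$

### 7.2 First-Stage Results

Write $L_2=L_2(P_{W,A})$. Define $T,\hat T:\mathcal H_{ZA}\to L_2$ by

$$
T\varphi=\langle\varphi,\mu\otimes\phi_A\rangle,\qquad\hat T\varphi=\langle\varphi,\hat\mu\otimes\phi_A\rangle.
$$

Then $T^*T=\Sigma_2$. Let $\mathbb E_X$ denote expectation given the design $X=(w_i,a_i)_{i\le n}$. Decompose $V=\hat T-T$ into its bias $V_0=\mathbb E_XV$ and its noise $V_1=V-V_0$.

**Lemma 7.3.** W.h.p. the design has the following properties. They hold for all $u\in L_2$ and all bounded $K:\mathcal H_{ZA}\to L_2$ that depend only on $X$.

- i. $\|V_0\|_{\rm HS}\le b$.
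- ii. $\mathbb E_X\|V_1\|_{\rm HS}^2\lesssim D/n$ and $\mathbb E_X\|V_1^*u\|^2\lesssim\|u\|^2/n$.
- iii. $\mathbb E_X\|V_1^*KV_1^*\|_{\rm HS}\lesssim\|K\|\sqrt D/n$.
- iv. $\mathbb E_X\|\hat C_1\|_{\rm HS}^2\lesssim1/\eta$.

*Proof.* W.h.p.,

$$
\Sigma_1+\lambda_1\preceq3(\hat\Sigma_1+\lambda_1),\qquad\|\hat\Sigma_1-\Sigma_1\|_{\rm HS}\lesssim n^{-1/2},\qquad\operatorname{Tr}\hat\Sigma_1(\Sigma_1+\lambda_1)^{-1}\lesssim D.
$$

The first inequality is immediate if $\|\Sigma_1\|\le\lambda_1$, and follows from Proposition (9.1) otherwise. The other two follow from Markov's inequality and Lemma (7.1). Since $g(x)\le2/(x+\lambda_1)$, we also obtain

$$
g(\hat\Sigma_1)\preceq6(\Sigma_1+\lambda_1)^{-1}.\tag{8}
$$

(i) Let $\Pi=\mathbf 1[\hat\Sigma_1<\lambda_1]$. Then $\mathbb E_X\hat C_1=C_1(I-\Pi)$, so

$$
\|V_0\|_{\rm HS}\le\kappa\|C_1\Pi\Sigma_1^{1/2}\|_{\rm HS}\le\kappa B_1\|\Sigma_1^{s_1}\Pi\|\,\|\Sigma_1^{1/2}\Pi\|.
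$$

A unit vector $v$ in the range of $\Pi$ satisfies $\langle v,\Sigma_1v\rangle\le6\lambda_1$. It therefore suffices to show $\|\Sigma_1^{s_1}v\|\le(6\lambda_1)^{s_1}$. Recall that $n^{-1/2}=o(\lambda_1^{\beta_1/2})$.

- If $s_1\le1/2$, the claim follows from Jensen's inequality.
- If $1/2<s_1\le1$, Jensen's inequality gives $\|\Sigma_1^{s_1}v\|\le\|\Sigma_1v\|^{s_1}\le(\lambda_1+Cn^{-1/2})^{s_1}$. This suffices because $\beta_1/2>1$.
- If $s_1>1$, the map $x\mapsto x^{s_1}$ is Lipschitz on $[0,\kappa^4]$. Expanding in the two eigenbases gives $\|\Sigma_1^{s_1}-\hat\Sigma_1^{s_1}\|_{\rm HS}\lesssim\|\Sigma_1-\hat\Sigma_1\|_{\rm HS}$. Thus $\|\Sigma_1^{s_1}v\|\le\lambda_1^{s_1}+Cn^{-1/2}$, which suffices because $\beta_1/2>s_1$.

(ii) Let $e_i=\phi_Z(z_i)-\mu(w_i,a_i)$. Given $X$, these vectors are independent, centered, and bounded by $2\kappa$. Put $\ell_i=n^{-1}\langle g(\hat\Sigma_1)\phi_i,\phi_{WA}(\cdot)\rangle\in L_2$. Then $V_1^*=\sum_iF_i$, where

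$$
F_iu=e_i\otimes\int\ell_i\,u\,\phi_A\,dP_{W,A}.
$$

Define $\Omega:\mathbb R^n\to L_2$ by $\Omega c=\sum_ic_i\ell_i$. Since $xg(x)^2=g(x)$, the nonzero eigenvalues of $\Omega\Omega^*$ are those of $n^{-1}\Sigma_1^{1/2}g(\hat\Sigma_1)\Sigma_1^{1/2}$. By (8), $\|\Omega\|^2\le6/n$ and $\|\Omega\|_{\rm HS}^2\lesssim D/n$.

For an orthonormal basis $(h_l)$ of $\mathcal H_A$ we have $\sum_lh_l(a)^2\le\kappa^2$. Hence, for every realization of the $e_i$,

$$
\sum_i\|F_iu\|^2\le4\kappa^2\sum_l\|\Omega^*(uh_l)\|^2\lesssim\frac{\|u\|^2}n,\qquad
\sum_i\|F_i\|_{\rm HS}^2\le4\kappa^4\|\Omega\|_{\rm HS}^2\lesssim\frac Dn.\tag{9}
$$

Independence and centering now give (ii).

(iii) Split $\sum_{i,j}F_iKF_j$ into its diagonal and off-diagonal parts. The diagonal part is the product of the row $(F_1,\dots,F_n)$, the block operator $\operatorname{diag}(K,\dots,K)$, and the column with entries $F_i$. By (9), the row has HS norm $\lesssim\sqrt{D/n}$ and the column has operator norm $\lesssim n^{-1/2}$. Their product satisfies the claimed bound.

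Two off-diagonal terms are orthogonal in expectation unless they have the same unordered pair of indices. Using (9) again,

$$
\mathbb E_X\Big\|\sum_{i\ne j}F_iKF_j\Big\|_{\rm HS}^2\le2\,\mathbb E_X\sum_{i,j}\|F_iKF_j\|_{\rm HS}^2\lesssim\frac{\|K\|^2D}{n^2}.
$$

(iv) By (8), $\operatorname{Tr}g(\hat\Sigma_1)\le\lambda_1^{-1}\operatorname{Tr}\hat\Sigma_1g(\hat\Sigma_1)\lesssim D/\lambda_1$. Hence

$$
\mathbb E_X\|\hat C_1\|_{\rm HS}^2\le\|C_1\|_{\rm HS}^2+\frac{4\kappa^2}n\operatorname{Tr}g(\hat\Sigma_1)\lesssim1+\frac D{n\lambda_1}\lesssim\frac1\eta,
$$

where the last step uses (5). $\square$

### 7.3 Second-Stage Results

Put $G_j=(I-\eta\hat T^*T)^j$, $S_j=(I-\eta\Sigma_2)^j$, and $\Delta^2=\lambda+D/n$. Note that

$$
\eta^2n\Delta^2=\eta\Delta^2/\lambda=\eta+\rho^2\lesssim\epsilon_2^2.\tag{10}
$$

**Lemma 7.4 (Stability).** W.h.p., simultaneously for $0\le j\le n$,

$$
\|G_j\hat T^*-S_jT^*\|_{\rm HS}\lesssim\Delta,\qquad\|G_j\|\lesssim\Delta/\sqrt\lambda,\qquad\|(G_j-S_j)\varphi_0\|\lesssim\epsilon_2.
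$$

*Proof.* Fix a design as in Lemma (7.3). We work with formal power series $\mathsf F=\sum_{j=0}^n\mathsf F_j\tau^j$ modulo $\tau^{n+1}$, with operator or vector coefficients. Let $|\mathsf F|=\sum_j\|\mathsf F_j\|$ and $|\mathsf F|_{\rm HS}=\sum_j\|\mathsf F_j\|_{\rm HS}$. The first norm is submultiplicative, and $|\mathsf F\mathsf F'\mathsf F''|_{\rm HS}\le|\mathsf F||\mathsf F'|_{\rm HS}|\mathsf F''|$. Every series with constant term $I$ is invertible.

**Step 1: resolvent identities.** Set

$$
\mathsf S=\sum_jS_j\tau^j,\qquad\mathsf G=\sum_jG_j\tau^j,\qquad\mathsf R=\tau\eta T\mathsf S,\qquad\mathsf N=(I+V^*\mathsf R)^{-1}V^*.
$$

We have $\mathsf G^{-1}=\mathsf S^{-1}+\tau\eta V^*T=(I+V^*\mathsf R)\mathsf S^{-1}$. Hence $\mathsf GV^*=\mathsf{SN}$, and

$$
\mathsf G=\mathsf S-\mathsf{SNR},\qquad\mathsf G\hat T^*=\mathsf ST^*+\mathsf{SN}(I-\mathsf RT^*).\tag{11}
$$

By (6), $|\mathsf R|\le\eta\sum_{j<n}(\eta(j+1))^{-1/2}\le2/\sqrt\lambda$.

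**Step 2: bounding $\mathsf N$.** Let

$$
\mathsf P=(I+\mathsf RV_0^*)^{-1},\qquad\mathsf P'=(I+V_0^*\mathsf R)^{-1},\qquad\mathsf K=\mathsf{PR}=\mathsf{RP}'.
$$

These series depend only on $X$. Since $\|V_0\|\le\sqrt\lambda/4$, the Neumann series gives $|\mathsf P|,|\mathsf P'|\le2$ and $|\mathsf K|\le4/\sqrt\lambda$.

Put $\mathsf Q=V_1^*\mathsf KV_1^*$. Direct multiplication, using $\mathsf P=I-\mathsf KV_0^*$, gives

$$
\begin{aligned}
I+V^*\mathsf R&=(I+V_1^*\mathsf K)(I+V_0^*\mathsf R),\\
V^*&=(I+V_1^*\mathsf K)V_0^*+V_1^*\mathsf P,\\
I-\mathsf{QK}&=(I-V_1^*\mathsf K)(I+V_1^*\mathsf K).
\end{aligned}
$$

These three identities yield

$$
\mathsf N=\mathsf P'\big[V_0^*+(I-\mathsf{QK})^{-1}(V_1^*-\mathsf Q)\mathsf P\big].\tag{12}
$$

Let $\mathsf u=\mathsf R\varphi_0$. Apply Lemma (7.3) to each coefficient, sum, and use Markov's inequality. W.h.p.,

$$
\|V_1\|_{\rm HS}\lesssim\sqrt{D/n},\qquad|\mathsf Q|_{\rm HS}\lesssim\rho\sqrt\lambda,\qquad|V_1^*\mathsf{Pu}|\lesssim|\mathsf u|/\sqrt n.
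$$

Thus $|\mathsf{QK}|\lesssim\rho\to0$, so $|(I-\mathsf{QK})^{-1}|\le2$ for large $n$. Since $n^{-1/2}\lesssim b$ and $|\mathsf u|\lesssim\lambda^{-1/2}$, equation (12) gives

$$
|\mathsf N|_{\rm HS}\lesssim\Delta,\qquad|\mathsf{Nu}|\lesssim b|\mathsf u|+\rho.\tag{13}
$$

**Step 3: the three bounds.** For an HS operator $F:L_2\to\mathcal H_{ZA}$, the $j$-th coefficient of $\mathsf SF(I-\mathsf RT^*)$ is

$$
S_jF-\sum_{i<j}S_{j-1-i}\,F\,\eta TT^*(I-\eta TT^*)^i.
$$

Write $F$ in eigenbases of $T^*T$ and $TT^*$. This map multiplies the entry with eigenvalues $(x,y)$ by

$$
(1-\eta x)^j-\sum_{i<j}(1-\eta x)^{j-1-i}\,\eta y(1-\eta y)^i.
$$

The multiplier is a difference of two numbers in $[0,1]$, so the map does not increase the HS norm. Applying it to each coefficient of $\mathsf N$ in (11) proves the first bound.

The second bound follows from $\|G_j\|\le1+|\mathsf N||\mathsf R|$.

For the third, (11) gives $\|(G_j-S_j)\varphi_0\|\le|\mathsf{Nu}|$. By Assumption (5.2) and (6),

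$$
|\mathsf u|\lesssim\eta\sum_{j<n}\|\Sigma_2^{\beta_2/2}S_j\|\lesssim\begin{cases}\lambda^{\beta_2/2-1},&\beta_2<2,\\ \log n,&\beta_2\ge2.\end{cases}
$$

In both cases $b|\mathsf u|\lesssim\epsilon_2$. We conclude by (13) and (5). $\square$

From now on we condition on the first $n$ observations. We work on the event where Lemma (7.4) holds and $\|\hat C_1\|_{\rm HS}\lesssim\eta^{-1/2}$. By Lemma (7.3-iv), this event has high probability.

**Lemma 7.5.** For every deterministic $h\in\mathcal H_{ZA}$ and HS operator $C:\mathcal H_A\to\mathcal H_Z$,

$$
\|\langle\hat\varphi-\varphi_0,h\rangle\|_{L_k}\lesssim\epsilon_2\|h\|,\qquad
\mathbb E\|C^*(\hat\varphi-\varphi_0)\|_{\rm HS}^2\lesssim\|C\|_{\rm HS}^2\big(\epsilon_2^2+\eta\lambda^{-p_*}\big).
$$

*Proof.* Apply Lemma (7.2) with $\mathcal K=\mathbb R$, $o=1$, $\Theta_*=\langle\varphi_0,\cdot\rangle$, and

$$
x=\hat\mu(W,A)\otimes\phi_A(A),\qquad x'=\hat\mu(W',A)\otimes\phi_A(A),\qquad\psi=\phi_Z(Z)\otimes\phi_A(A).
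$$

The moment equation is (4), and domination of the laws follows from $r\lesssim1$. We have $\mathbb E[x\otimes\psi]=\hat T^*T$, $\mathbb E[x\otimes x]=\hat T^*\hat T$, and $L\lesssim\eta^{-1/2}$.

Let $H_j=G_j\hat T^*-S_jT^*$ and $\Gamma'=2\eta^2\sum_{j<n}H_jH_j^*$. By (6), (10) and Lemma (7.4),

$$
\Gamma\preceq4\eta\,\Sigma_2(\Sigma_2+\lambda)^{-1}+\Gamma',\qquad\operatorname{Tr}\Gamma'\lesssim\epsilon_2^2,\qquad\eta L\|G_j\|\lesssim\epsilon_2.
$$

Lemma (7.4) also gives $\|G_j\varphi_0\|\lesssim1$ and $\|G_n\varphi_0\|\lesssim\|S_n\varphi_0\|+\epsilon_2\lesssim\epsilon_2$. So Lemma (7.2) applies with $\sigma\asymp\epsilon_2$, and the first claim follows.

For the second claim, the bias contributes at most a constant times $\|C\|^2\epsilon_2^2$. The noise contributes at most a constant times $\operatorname{Tr}[(CC^*\otimes I)\Gamma]$, where $\otimes$ now denotes the tensor product of operators. Since $\|\mu\|\le\kappa$, we have $\Sigma_2\preceq I\otimes\kappa^2\Sigma_3$. Operator monotonicity of $x\mapsto x/(x+\lambda)$ gives

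$$
\operatorname{Tr}\big[(CC^*\otimes I)\Sigma_2(\Sigma_2+\lambda)^{-1}\big]\le\|C\|_{\rm HS}^2\,\mathcal N_3(\lambda/\kappa^2).
$$

Lemma (7.1) and the bound on $\operatorname{Tr}\Gamma'$ finish the proof. $\square$

### 7.4 Third-Stage Results

**Lemma 7.6.** For every $v\in\mathcal H_A$,

$$
\|(\hat C_3-C_3)v\|_{L_k}\lesssim\epsilon_3\|v\|,\qquad\mathbb E\|\hat C_3-C_3\|_{\rm HS}^2\lesssim\epsilon_3^2+\eta_3\lambda_3^{-p_*}.
$$

*Proof.* Apply Lemma (7.2) with $x=x'=\psi=\phi_A(A)$, $o=Y\phi_Z(Z)$, and $\Theta_*=C_3$. Lemma (7.1) supplies the moment bound on $o$. Here $G_j=(I-\eta_3\Sigma_3)^j$ is a contraction, and (6) gives

$$
\|C_3G_t\|_{\rm HS}\lesssim\epsilon_3,\qquad\Gamma\preceq2\eta_3\Sigma_3(\Sigma_3+\lambda_3)^{-1}.
$$

We may take $\sigma\asymp\sqrt{\eta_3}\le\epsilon_3$, which proves the first claim. Summing the second-moment bound over an orthonormal basis gives $\mathbb E\|\Xi\|_{\rm HS}^2\lesssim\eta_3\mathcal N_3(\lambda_3)$, which proves the second. $\square$

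### 7.5 Consistency for the Dose-Response Curve

*Proof of Theorem (5.5).* We have $\hat f_{\rm ATE}(a)-f_{\rm ATE}(a)=\langle\phi_A(a),\mathcal E\phi_A(a)\rangle$, where

$$
\mathcal E=\hat C_3^*(\hat\varphi-\varphi_0)+(\hat C_3-C_3)^*\varphi_0.
$$

The estimators $\hat C_3$ and $\hat\varphi$ are independent.

**Case $p=p_*$.** Here $\eta\lambda^{-p_*}\le\epsilon_2^2$ and $\eta_3\lambda_3^{-p_*}=\epsilon_3^2$. Apply Lemma (7.5) conditionally on $\hat C_3$, and then Lemma (7.6). This gives

$$
\mathbb E\|\hat f_{\rm ATE}-f_{\rm ATE}\|_\infty^2\le\kappa^4\,\mathbb E\|\mathcal E\|_{\rm HS}^2\lesssim\epsilon_2^2+\epsilon_3^2.
$$

**Case $p=0$.** For $v,v'\in\mathcal H_A$,

$$
\langle v,\mathcal Ev'\rangle=\langle\hat\varphi-\varphi_0,\hat C_3v\otimes v'\rangle+\langle(\hat C_3-C_3)v,\varphi_0v'\rangle.
$$

The $L_k$ bounds of the same two lemmas give $\|\langle v,\mathcal Ev'\rangle\|_{L_k}\lesssim(\epsilon_2+\epsilon_3)\|v\|\|v'\|$. On $\phi_A(\mathcal A)$, the continuous process $v\mapsto\langle v,\mathcal Ev\rangle$ therefore has increments of $L_k$ norm $\lesssim(\epsilon_2+\epsilon_3)\|v-v'\|$.

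Fix $k>d_0$. For each $l\ge0$, take a $2^{-l}$-net of size at most $c_02^{ld_0}$. For $l\ge1$, link each of its points to a nearest point of the preceding net. The maximum of $M$ variables has $L_k$ norm at most $M^{1/k}$ times the largest individual norm. Summing over levels,

$$
\mathbb E\|\hat f_{\rm ATE}-f_{\rm ATE}\|_\infty\lesssim(\epsilon_2+\epsilon_3)\sum_{l\ge0}2^{-l(1-d_0/k)}\lesssim\epsilon_2+\epsilon_3.
$$

In both cases, Markov's inequality and a union bound with the first-stage event complete the proof. $\square$

## 8 LOWER BOUNDS

In all constructions $Y\in\{\pm1\}$ and the kernels are bounded by $3$, so Assumption (5.1) holds. Every treatment value has positive probability. To check Assumption (5.3), we use that $\operatorname{Tr}\Sigma^{p'}\le C$ bounds the $j$-th eigenvalue of $\Sigma$ by $(C/j)^{1/p'}$.

To check Assumption (5.2), we use a consequence of Proposition (9.3). For positive definite matrices $M,M_0$ and $s\in[0,1]$,

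$$
\|M_0^{-1}M-I\|\le\tfrac12\quad\Longrightarrow\quad\|M^{-s}v\|\le2\|M_0^{-s}v\|\ \text{ for all }v.\tag{14}
$$

Indeed, $\|M^{-s}M_0^s\|\le\|M^{-1}M_0\|^s\le2$. The auxiliary symbols of Section (7) are not used below.

### 8.1 A Treatment Design

The bridge depends nonlinearly on the treatment probabilities. We therefore need an RKHS in which all powers of a perturbation are controlled.

**Lemma 8.1.** Let $d\ge1$, $d\lambda^{p_*}\le1/8$, $s\in(0,1]$, and $\delta=\lambda^s/8$. There are a law with full support on $\mathcal A=\{0,1\}^d$, a kernel bounded by $2$ whose RKHS contains all functions on $\mathcal A$, and functions $(h_\theta)_{\theta\in\{\pm1\}^d}$ with the following properties.

- i. $\operatorname{Tr}\Sigma_3^{p_*}\le2$. The constant function $1$ is a unit eigenvector of $\Sigma_3$ with eigenvalue $1$.
- ii. $\mathbb Eh_\theta(A)=0$ and $\|h_\theta\|_\infty\le1/8$. If $\theta,\theta'$ have Hamming distance $H$, then $\mathbb E(h_\theta-h_{\theta'})^2=4\delta^2\lambda H/d$ and $\|h_\theta-h_{\theta'}\|_\infty\ge\delta H/(2d)$.
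- iii. Multiplication by $h_\theta$ has norm at most $1/2$ on $\mathcal H_A$, and $\|\Sigma_3^{-s}h_\theta^l\|\le2^{-l}$ for all $l\ge0$.

*Proof.* Let the coordinates of $A$ be independent Bernoulli$(\pi)$ variables, where $\pi(1-\pi)=2d\lambda$. This is possible because $d\lambda\le1/8$. Put $x_i(a)=(a_i-\pi)/\sqrt{2d}$. Then

$$
\mathbb Ex_i=0,\qquad\sum_ix_i^2\le\tfrac12,\qquad x_i^2=\lambda+\zeta x_i,\quad\text{where }\zeta=\frac{1-2\pi}{\sqrt{2d}}.
$$

For $I\subseteq\{1,\dots,d\}$, let $e_I=\sqrt{|I|!}\prod_{i\in I}x_i$, and define $k_A(a,a')=\sum_Ie_I(a)e_I(a')$. Then $k_A(a,a)\le\sum_l(\sum_ix_i^2)^l\le2$.

The $2^d$ functions $e_I$ are orthogonal in $L_2(P_A)$. They therefore form an orthonormal basis of $\mathcal H_A$, with $\Sigma_3e_I=|I|!\,\lambda^{|I|}e_I$. Hence $\operatorname{Tr}\Sigma_3^{p_*}\le\sum_l(d\lambda^{p_*})^l\le2$, which proves (i).

Set $h_\theta=\sum_iv_ix_i$, where $v_i=\delta\theta_i/\sqrt d$. The oscillation of $h_\theta-h_{\theta'}$ over $\mathcal A$ is $\sqrt2\,\delta H/d$, and its supremum norm is at least half of that. The other statements in (ii) follow from independence and the Cauchy–Schwarz inequality.

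For (iii), define $Ke_I=(|I|+1)^{-1/2}\sum_{i\notin I}v_ie_{I\cup\{i\}}$. By Cauchy–Schwarz,

$$
\Big\|K\sum_Iy_Ie_I\Big\|^2=\sum_{I\ne\emptyset}\frac1{|I|}\Big(\sum_{i\in I}v_iy_{I\setminus\{i\}}\Big)^2\le\delta^2\sum_Iy_I^2.
$$

The identity for $x_i^2$ gives

$$
h_\theta e_I=Ke_I+\lambda|I|\,K^*e_I+\zeta\Big(\sum_{i\in I}v_i\Big)e_I.
$$

Each of the three operators on the right has norm at most $\delta$. So multiplication by $h_\theta$ has norm at most $3\delta\le1/2$. Finally, $h_\theta^l$ lies in the span of $\{e_I:|I|\le l\}$, on which $\Sigma_3\succeq\lambda^l$. Thus $\|\Sigma_3^{-s}h_\theta^l\|\le(3\delta\lambda^{-s})^l\le2^{-l}$. $\square$

### 8.2 Proof of Theorem (5.6), Parts i and ii

Let $(N,\beta)=(t,\beta_3)$ for part i, and $(N,\beta)=(n,\beta_2)$ for part ii. For large $N$, Lemma (8.1) applies with

$$
s=\frac{\beta-1}2,\qquad\lambda=N^{-1/(\beta+p)},\qquad d=\lceil\lambda^{-p}/16\rceil.
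$$

If $p=0$, then $d=1$, so Assumption (5.4) holds.

Take $Z=W=U\in\{\pm1\}$. Both proxy kernels are $\mathbf 1[u=u']$, with orthonormal features $\mathbf e_u$. Assumption (3.1) is immediate. Writing $h=h_\theta$, define

$$
P_\theta(u,y\mid a)=\frac{1+yh(a)}4\quad\text{(part i)},\qquad P_\theta(u,y\mid a)=\frac{1+uh(a)+uy/4}4\quad\text{(part ii)}.
$$

In both cases $U$ is uniform and $\mu(w,a)=\mathbf e_w$. Thus $C_1=\sum_u\mathbf e_u\otimes(\mathbf e_u\otimes1)$ and $\Sigma_1=\Sigma_2$.

**Assumptions in part i.** Here $U\perp A$, so the law of $(Z,W,A)$ does not depend on $\theta$. We have

$$
\varphi_0=1,\qquad\Sigma_1=\tfrac12(\Sigma_3\oplus\Sigma_3),\qquad\Psi=\tfrac12(\mathbf e_1+\mathbf e_{-1})h,\qquad f_{\rm ATE}=h.
$$

Assumptions (5.2) and (5.3) follow from Lemma (8.1).

**Assumptions in part ii.** Let $M_h$ denote multiplication by $h$ on $\mathcal H_A$. The two blocks of $\Sigma_1$ are

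$$
\tfrac12\mathbb E[(1+uh)\phi_A\otimes\phi_A]=\tfrac12\Sigma_3(I+uM_h),\qquad u=\pm1.
$$

Each is at most $\Sigma_3$, which gives Assumption (5.3). Direct calculation gives

$$
\varphi_0(z,a)=\frac1{1+zh(a)},\qquad\Psi=\frac{\mathbf e_1-\mathbf e_{-1}}8,\qquad f_{\rm ATE}=-\frac h{4(1-h^2)}.
$$

Lemma (8.1) gives $\|M_h\|\le1/2$, $\|\Sigma_3^{-s_i}1\|=1$, and $\|\Sigma_3^{-s_2}(1\pm h)^{-1}\|\le\sum_l2^{-l}=2$. Applying (14) to each block verifies Assumption (5.2).

**Testing.** In both families $f_{\rm ATE}$ is a monotone function of $h$ whose slope is at least $1/4$ in absolute value. Curves whose indices have Hamming distance $H$ are therefore at least $\delta H/(8d)$ apart.

All conditional probabilities are at least $1/8$. For neighboring $\theta,\theta'$, bounding the Kullback–Leibler divergence by the chi-square divergence gives

$$
\operatorname{KL}(P_\theta^N,P_{\theta'}^N)\le2N\,\mathbb E(h_\theta-h_{\theta'})^2=8N\delta^2\lambda/d\le2.
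$$

Given an estimator $\tilde f$, let $\hat\theta$ index a curve nearest to it. By Proposition (9.4), some $\theta$ has $\mathbb E_\theta H(\hat\theta,\theta)\ge de^{-2}/4$. Since $H\le d$, the event $H\ge de^{-2}/8$ has probability at least $e^{-2}/8$. On this event, the triangle inequality gives

$$
\|\tilde f-f_{\rm ATE}\|_\infty\ge\frac{\delta H}{16d}\gtrsim N^{-\frac{\beta-1}{2(\beta+p)}}.\qquad\square
$$

### 8.3 Proof of Theorem (5.6), Part iii

Fix an integer $D\ge1$ and numbers $\nu\in(0,1]$ and $\sigma>0$ such that

$$
D\nu^{p_1}\le1,\qquad\sigma^2\le\min(\nu^{\beta_1},1/10),\qquad\sigma^{\beta_2-1}\le1/4.\tag{15}
$$

The family is indexed by $\delta\in\{0,\sigma^{\beta_2-1}\}$ and $\omega\in\{\pm1\}^D$.

**Step 1: construction.** Let $U=(U_0,U_1)$, $Z=(Z_0,Z_1)$, and $W=(W_0,J,S)$. Here $J\in\{1,\dots,D\}$. All other components, as well as $A$ and $Y$, take values in $\{\pm1\}$.

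Let $A$ be uniform and $\mathbb E[U_0\mid A]=A/2$. Let $U_1$ be uniform and independent of $(A,U_0)$. Put $V=U_0-A/2$, so that $\mathbb E[V\mid A]=0$ and $\mathbb E[V^2\mid A]=3/4$. For $w=(w_0,j,s)$, write $\omega(w)=s\omega_j$.

Given $(U,A)$, draw $Z$ independently of $(W,Y)$, according to

$$
\begin{aligned}
P(w\mid U,A)&=\frac{1+w_0U_0/2}2\cdot\frac{1+\sigma U_1\omega(w)}{2D},\\
P(z\mid U,A)&=\frac14\Big(1+\frac{z_0(V+\delta U_1)+z_1U_1+z_0z_1VU_1}8\Big),\\
\mathbb E[Y\mid U,W,A]&=\frac18\Big(U_1-\frac43\delta V\varrho\Big),\qquad\varrho=\frac{1+W_0A/4}{1+W_0U_0/2}.
\end{aligned}
$$

All probabilities are positive, because $|V|\le3/2$, $\varrho\le5/2$, and $\delta\le1/4$. The factor $\varrho$ is the ratio $P(W_0\mid A)/P(W_0\mid U_0)$. So, for every function $\psi$ of $W_0$,

$$
\mathbb E[\varrho\,\psi\mid U,A]=\mathbb E[\psi\mid A].\tag{16}
$$

In particular $\mathbb E[Y\mid U,A]=U_1/8-\delta V/6$, and hence

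$$
f_{\rm ATE}(a)=\delta a/12.\tag{17}
$$

**Step 2: the shared laws.** The pair $(J,S)$ is uniform and independent of $(W_0,A)$. Thus the law of $(W,A)$ does not depend on $(\delta,\omega)$.

The same is true of $O=(Y,Z,W_0,A)$. By the formula for $P(z\mid U,A)$, the law of $O$ is determined by the conditional means given $A$ of $\psi(W_0)\ell$ and $Y\psi(W_0)\ell$, for the four functions $\ell$ below. Equation (16) gives these means, and none involves $\delta$ or $\omega$.

| $\ell$ | $1$ | $V+\delta U_1$ | $U_1$ | $VU_1$ |
|---|---|---|---|---|
| $\psi\ell$ | $\mathbb E[\psi\mid A]$ | $\mathbb E[\psi V\mid A]$ | $0$ | $0$ |
| $Y\psi\ell$ | $0$ | $0$ | $\mathbb E[\psi\mid A]/8$ | $\mathbb E[\psi V\mid A]/8$ |

**Step 3: the assumptions.** The conditional independences hold by construction. Given $A=a$, the four functions $\ell$ above span all functions of $U$, and each is the conditional mean of a function of $Z$. This proves completeness for $Z$. For $W$, the conditional means of $1$, $W_0$, $\omega(W)$, $W_0\omega(W)$ are nonzero multiples of $1$, $U_0$, $U_1$, $U_0U_1$. So Assumption (3.1) holds.

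With $\mathbf e_a$ and $\mathbf e_j$ denoting standard basis vectors, use the features

$$
\phi_A(a)=\sqrt2\,\mathbf e_a,\qquad\phi_Z(z)=(1,z_0,z_1),\qquad\phi_W(w)=(1,w_0,\sqrt{\nu D}\,s\,\mathbf e_j).
$$

Their squared norms are at most $3$, since $\nu D\le1$. We have $\Sigma_3=I$ and $\Psi=(0,0,1/64)$, which settles the third-stage conditions.

Let $\bar V=\mathbb E[V\mid W,A]=\frac25(W_0-A/4)$. Then

$$
\mu=\Big(1,\ \frac{\bar V+\delta\sigma\omega(W)}8,\ \frac{\sigma\omega(W)}8\Big),\qquad r=\frac1{1+AW_0/4}=1-\frac23A\bar V.
$$

Therefore $\varphi_0(z,a)=1-\frac{16}3a(z_0-\delta z_1)$ is a bridge.

The blocks of $\Sigma_1$ and $\Sigma_2$ at $a$ are, respectively,

$$
\begin{pmatrix}1&a/2\\a/2&1\end{pmatrix}\oplus\nu I_D,\qquad 1\oplus\frac M{64},\quad\text{where }M=\begin{pmatrix}\frac3{20}+\delta^2\sigma^2&\delta\sigma^2\\\delta\sigma^2&\sigma^2\end{pmatrix}.
$$

So $\operatorname{Tr}\Sigma_1^{p_1}\le8$ and $\Sigma_2$ has rank $6$, which gives Assumption (5.3).

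The function $\omega(\cdot)$ has $\mathcal H_W$ norm $\nu^{-1/2}$ and lies in the eigenspace for $\nu$. Hence, by (15),

$$
\|C_1\Sigma_1^{-s_1}\|_{\rm HS}\lesssim1+\sigma\nu^{-\beta_1/2}\le2.
$$

With $M_0=\operatorname{diag}(3/20,\sigma^2)$, we have $\|M_0^{-1}M-I\|\le2\delta\le1/2$. By (14),

$$
\|\Sigma_2^{-s_2}\varphi_0\|\lesssim1+\delta\sigma^{-(\beta_2-1)}\le2.
$$

The implied constants are absolute, so Assumption (5.2) holds. Assumption (5.4) holds because $A$ is binary.

**Step 4: a known direction.** Let $m_\delta(O)=\mathbb E_\delta[U_1\mid O]$. The joint probabilities of $(U_1,O)$ are fixed polynomials in $\delta$, and the law of $O$ is fixed and positive. Therefore $\|m_\delta-m_0\|_\infty\le C\delta$ for an absolute constant $C$.

The variable $J$ is uniform and independent of $O$, and

$$
\mathbb E[S\mid O,J]=\sigma\omega_Jm_\delta(O).
$$

Only this conditional law distinguishes the members of the family. From here on, $\delta=\sigma^{\beta_2-1}$ denotes the nonzero alternative.

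Take $D=\nu=1$, $\omega=1$, and $\sigma^2=n^{-1/\beta_2}$. Then (15) holds for large $n$. The divergence between the two $n$-sample laws is at most $Cn\sigma^2\delta^2=C$. By (17) and Proposition (9.4), the family is $n^{-\frac{\beta_2-1}{2\beta_2}}$-hard. If $\beta_2\ge1+q$, this is the larger of the two terms in part iii, and we are done.

**Step 5: an unknown direction.** Suppose $\beta_2<1+q$, and take

$$
\sigma^2=n^{-2/(\beta_2+1+q)},\qquad\nu=\sigma^{2/\beta_1},\qquad D=\lfloor\sigma^{-2q}\rfloor.
$$

Again (15) holds for large $n$. Moreover,

$$
n\sigma^2/D\lesssim1,\qquad n^2\sigma^4\delta^2/D\lesssim1.\tag{18}
$$

Let $\bar P_\delta$ and $\bar P_0$ be the $n$-sample laws averaged over uniform $\omega$. Condition on $(O_i,J_i)_{i\le n}$, whose law is the same under both. The groups $\{S_i:J_i=j\}$ are then independent across $j$.

Under $\bar P_\delta$, a group of size $k$ has the following density with respect to uniform signs:

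$$
L_\delta(s)=\frac12\sum_{\pm}\prod_{i\le k}\big(1\pm\sigma m_\delta(O_i)s_i\big)=\sum_{|I|\text{ even}}\sigma^{|I|}\prod_{i\in I}m_\delta(O_i)s_i.
$$

The arithmetic–geometric mean inequality gives $L_0\ge(1-\sigma^2)^{k/2}\ge e^{-k\sigma^2}$. Since $|m_\delta|,|m_0|\le1$, the coefficients of $L_\delta$ and $L_0$ at $I$ differ by at most $C|I|\delta\sigma^{|I|}$. By Parseval's identity, the chi-square divergence of the group is at most

$$
e^{k\sigma^2}\sum_{l\ge2}\binom kl\sigma^{2l}(Cl\delta)^2\lesssim\delta^2\sigma^4k(k-1)e^{2k\sigma^2}.
$$

Each group size is Binomial$(n,1/D)$. For such $k$ and any $x\ge1$,

$$
\mathbb E[k(k-1)x^k]\le(nx/D)^2e^{n(x-1)/D}.
$$

Set $x=e^{2\sigma^2}$ and sum over the $D$ groups. The chain rule for divergence and (18) give

$$
\operatorname{KL}(\bar P_\delta,\bar P_0)\lesssim\frac{n^2\sigma^4\delta^2}D\exp(Cn\sigma^2/D)\lesssim1.
$$

By (17), the curve does not depend on $\omega$, and the two possible curves are $\delta/12$ apart. Proposition (9.4), applied to the two mixtures, shows that the family is $\delta$-hard. Here $\delta=n^{-\frac{\beta_2-1}{\beta_2+1+q}}$, which is the larger term when $\beta_2<1+q$. $\square$

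## 9 ADDITIONAL RESULTS

**Proposition 9.1** (consequence of Fischer and Steinwart, 2020, Lemma 17). Let $\Sigma\ne0$ and $\hat\Sigma$ be the population and empirical covariance operators of $n$ i.i.d. features of norm at most $\kappa^2$ in a separable RKHS. Let $\mathcal N(\lambda)=\operatorname{Tr}\Sigma(\Sigma+\lambda)^{-1}$ and $x\ge1$. If

$$
n\lambda\ge8\kappa^4x\log\big(2e\,\mathcal N(\lambda)(1+\lambda/\|\Sigma\|)\big),
$$

then $\Sigma+\lambda\preceq3(\hat\Sigma+\lambda)$ with probability at least $1-2e^{-x}$.

**Proposition 9.2** (Burkholder–Rosenthal inequality; Pinelis, 1994, Theorem 4.1). For martingale differences $(d_i)$ in a separable Hilbert space and $k\ge2$,

$$
\Big\|\sum_id_i\Big\|_{L_k}\le C_k\Big(\Big\|\sum_i\mathbb E_{i-1}\|d_i\|^2\Big\|_{L_{k/2}}^{1/2}+\Big(\sum_i\mathbb E\|d_i\|^k\Big)^{1/k}\Big).
$$

**Proposition 9.3** (Cordes, 1987). For bounded positive operators $M,M'$ and $s\in[0,1]$, $\|M^sM'^s\|\le\|MM'\|^s$.

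**Proposition 9.4** (Le Cam and Assouad bounds; Tsybakov, 2009, Lemma 2.6 and Theorem 2.12). If $\operatorname{KL}(P,Q)\le K$, the two error probabilities of any test between $P$ and $Q$ sum to at least $e^{-K}/2$. If the laws $(P_\theta)_{\theta\in\{\pm1\}^d}$ have divergence at most $K$ between all neighbors, then every estimator $\hat\theta$ satisfies $\max_\theta\mathbb E_\theta H(\hat\theta,\theta)\ge de^{-K}/4$, where $H$ is the Hamming distance.
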